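# Efficient regret for online sparse PCA: at and beyond the exponent 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online sparse PCA, an exponential-time learner has regret $O(k\log d)$. Hazan and Risteski showed that, under the planted clique conjecture, efficient learners with an $\ell_1$ budget have regret about $kT^{1/4}$ or more. They asked whether $1/4$ is the right exponent.

For well-specified labels we show that it is. We give an efficient learner with regret $\tilde O(kT^{1/4})$, and extend the planted clique lower bound to all learners and all nontrivial polynomial horizons. For arbitrary labels we give an efficient learner with regret $\tilde O(kT^{3/10})$ and raise the lower bound to $kT^{0.251}$. This last bound assumes the hardness of a new testing problem, which we prove to be hard for low-degree polynomials.

## 1 Introduction

An improper learner may predict outside the class it competes with. This freedom often makes learning tractable, and it makes hardness difficult to prove, since the learner never has to exhibit a good hypothesis.

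Hazan and Risteski (2018) found a simple problem in which even improper learners pay for efficiency: predicting matrix entries under square loss, against the best $k$-sparse rank-one sign matrix. Their lower bound of roughly $kT^{1/4}$ is proved near $k=\sqrt d$, $T=d^2$, for learners whose predictions have $\ell_1$ norm at most $k^2$. Their efficient upper bound is $O(k\sqrt T)$. This leaves the following question:

*How must the regret of an efficient learner grow with $T$? Is $kT^{1/4}$ achievable?*

If the labels are noisy entries of a sparse rank-one matrix, as in their reduction, we show that $kT^{1/4}$ is achievable up to logarithms. For general labels we give evidence that it is not.

## 2 Overview of results

**Online sparse PCA:** Let $d,T\ge2$. In round $t\le T$ the learner outputs $X^t\in[-1,1]^{d\times d}$. The adversary reveals an entry $e_t=(i_t,j_t)$ and a label $y_t\in[-1,1]$. The learner loses $(\hat y_t-y_t)^2$, where $\hat y_t=X^t_{e_t}$.

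Define the *gain* of predictions $z_t$ as $\Gamma(z)=\sum_t(2y_tz_t-z_t^2)$. Then
$$\mathrm{Regret}=\max_{u\in\mathcal U}\Gamma(uu^\top)-\Gamma(\hat y),\qquad \mathcal U=\{u\in\{-1,0,1\}^d:\|u\|_0=k\}.$$

A learner is *efficient* if it runs in time $\mathrm{poly}(d,T)$. It is *budgeted* if, as Hazan and Risteski require, it plays in
$$\mathcal K=\Big\{X\in[-1,1]^{d\times d}:\sum_e|X_e|\le k^2\Big\}.$$
Our algorithms are budgeted. Our lower bounds hold for **all** efficient randomized learners.

An adversary is *well-specified* if, for some $u\in\mathcal U$ fixed in advance, $y_t$ has mean $u_{i_t}u_{j_t}$ given the past, $X^t$ and $e_t$. It may choose the entries adaptively.

We use two assumptions. To *distinguish* two distributions means to do so with error probability tending to zero.

**Assumption 1** (planted clique). *For no fixed $\gamma\in(0,1/2)$ can a randomized polynomial-time algorithm distinguish $\mathcal G(m,1/2)$ from $\mathcal G(m,1/2,\lceil m^{1/2-\gamma}\rceil)$.*

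**Assumption 2.** *No randomized polynomial-time algorithm distinguishes the randomly signed intersection graph $Q_n$ of Section 7 from its planted version $P_n$.*

Assumption 2 is new, and we do not know how to derive it from Assumption 1.

**Theorem 1.**

1. *(Exponent 3/10 for all labels) An efficient deterministic budgeted learner has regret*
$$O\big(\min\{\sqrt{kT},\ k^{4/3}T^{1/6},\ k^2\}\log(dT)\big)\le O\big(kT^{3/10}\log(dT)\big).$$
2. *(Exponent 1/4 for well-specified labels) An efficient budgeted learner has expected regret $O(kT^{1/4}\log^{5/2}(dT))$ against every well-specified adversary.*
3. *(Hardness at every horizon) Fix rationals $0<\alpha<1$, $\beta>\alpha$ and $\epsilon>0$, and let $k=\lceil d^\alpha\rceil$, $T=\lceil d^\beta\rceil$. Under Assumption 1, no efficient learner has expected regret at most*
$$d^{-\epsilon}\min\{k^{2/3}T^{1/3},\ k^2,\ d\}$$
*against all well-specified adversaries for all large $d$.*
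4. *(Hardness beyond 1/4) Under Assumption 2, no efficient learner has expected regret $O(kT^{0.251})$, even when $d\le T$. Unconditionally, polynomials of degree $n^{\Omega(1)}$ cannot separate $P_n$ from $Q_n$.*

At $(\alpha,\beta)=(1/2,2)$, part 3 gives the Hazan–Risteski bound without the budget. So under their assumption the well-specified exponent is exactly $1/4$. Parts 1 and 3 also determine the efficient regret to be $k^{2\pm o(1)}$ in every polynomial regime with $T\ge k^4$ and $d\ge k^2$.

We will repeatedly use one inequality. Suppose the labels have conditional means $f_t$, and each $z_t$ is determined before $y_t$. Since $\Gamma(z)-\Gamma(f)=\sum_t[2(y_t-f_t)(z_t-f_t)-(z_t-f_t)^2]$, Hoeffding's lemma gives
$$\mathbb E\exp\big(\tfrac12(\Gamma(z)-\Gamma(f))\big)\le1.\tag{2.1}$$

## 3 Prior work

### 3.1 Sparse PCA

In the batch setting, planted clique explains the gap between $k$ and $k^2$ samples (Berthet and Rigollet, 2013; Brennan and Bresler, 2019).

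In the online game, standard methods give two of the terms in part 1. Matrix multiplicative weights, as in Hazan et al. (2012), gives $\tilde O(\sqrt{kT})$. Exponential weights over all $k^2$-sparse ternary matrices gives $\tilde O(k^2)$. Together they yield $\tilde O(kT^{1/3})$. The middle term, and hence the exponent $3/10$, is new to our knowledge.

Our algorithms draw on several known ideas:

- Martingale inequalities can be turned into forecasters (Vovk et al., 2005). Foster et al. (2018) do this with a trace-exponential potential.
- Pairwise inner products bound sparse singular values. This is folklore; Diakonikolas et al. (2024) give stronger certificates for random matrices.
- Deleting the diagonal of a Gram matrix helps in unbalanced problems (Florescu and Perkins, 2016).
- For repeated entries we use the Prod update of Cesa-Bianchi et al. (2007).

### 3.2 Improper learning hardness

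Awasthi et al. (2015) base regret lower bounds on planted clique, and Buhai et al. (2024) give evidence of hardness for improper sparse regression. Our reductions use the learner's gain as a test statistic, following Hazan and Risteski. Assos et al. (2026), who study a tracking problem, control the gain under the null by an exponential moment and average over runs of the learner. We use both devices.

The distribution $P_n$ cancels low-order moments, an idea used by Diakonikolas et al. (2017) and present in the planted sparse vector problem (Mao and Wein, 2021). Low-degree bounds are common evidence of hardness (Hopkins, 2018), but they do not imply it in general (Buhai et al., 2025; Jia and Vijayaraghavan, 2026; Mao, 2026).

## 4 Part I: An efficient algorithm for arbitrary labels

The learner forces its residuals to pass tests that a martingale would pass. A spectral test handles rarely queried rows and columns. Few rows are queried often, and on those rows it suffices to keep the columns nearly orthogonal.

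Consider a sequence of steps, each with an update $G\in\mathbb R^{d\times d}$. A *test of size $n$* chooses, before each step, a linear map $\Lambda$ from $\mathbb R^{d\times d}$ to symmetric $n\times n$ matrices. Its state is $H=\sum(\Lambda(G)-\Lambda(G)^2)$, summed over past steps. For a family of tests of total size $\Phi$, define the *proposal* $Z$ by
$$\langle Z,G\rangle=\Phi^{-1}\sum_{\text{tests}}\operatorname{tr}\big(e^H\Lambda(G)\big)\quad\text{for all }G.$$

**Lemma 2.** *Suppose $\|\Lambda(G)\|\le1/2$ for all tests and all steps so far. Let $S=\sum\langle Z,G\rangle$ over these steps. Then $S>-1$, and every test satisfies*
$$\sum\Lambda(G)\preceq\log(\Phi(1+S))\,I+\sum\Lambda(G)^2.$$

*Proof.* Use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$, and $e^{x-x^2}\le1+x$ for $|x|\le1/2$. They show that a step increases $\operatorname{tr}e^H$ by at most $\operatorname{tr}(e^H\Lambda(G))$. Hence $0<\sum_{\text{tests}}\operatorname{tr}e^H\le\Phi(1+S)$. □

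**Theorem 3** (Arbitrary labels; restated). *An efficient deterministic budgeted learner has regret $O(\min\{\sqrt{kT},k^{4/3}T^{1/6},k^2\}\log(dT))$.*

*Proof.* The algorithm has parameters $\Delta\in[T]$ and $\lambda\in(0,1/4]$. Put
$$L=\lceil64\log(2T)\rceil,\quad \ell=\log(84d^2T),\quad b=4\ell+L+1,\quad m=\lceil T/\Delta\rceil,\quad h=\frac1{8T^2}.$$
An entry is *young* until it has been queried $L$ times, and *old* afterwards. A row or column is *heavy* once it has been queried $\Delta$ times. A young entry currently has class 1 if its row is heavy, class 2 if only its column is heavy, and class 0 otherwise.

Let $G_c$ be the restriction of an update to the young entries of class $c$, and let $A_c$ be the sum of the past $G_c$. Then $A_1$ has at most $m$ nonzero rows, and $A_2$ has at most $m$ nonzero columns. We use the following tests, of total size at most $12d^2$:

- (a) $\pm(G_c)_e/4$, for every class $c$ and entry $e$.
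- (b) $\lambda\begin{pmatrix}0&G_0\\G_0^\top&0\end{pmatrix}$.
- (c) $\pm(A_1^\top G_1+G_1^\top A_1)_{jl}/(4b\sqrt m)$ for all $j\ne l$, and the same with $A_2^\top,G_2^\top$ in place of $A_1,G_1$.

On young entries, $Z$ is the proposal of these tests. On an old entry, $Z_e$ is the mean of a distribution $\pi_e$ on $\{-1,0,1\}$.

When $e$ becomes old, let $g_e\in\{-1,0,1\}$ minimize $\sum(g-Z_e)^2$ over its $L$ queries. The initial distribution $\pi_e^0$ gives mass $1-1/T$ to $g_e$ and $1/(2T)$ to each other value. Every later step multiplies $\pi_e(g)$ by $1+G_e(g-Z_e)/8$, which preserves total mass.

Let $\Pi$ be Euclidean projection onto $\mathcal K$, and let $E_e$ be the matrix unit at $e$.

> **Algorithm 1.** In each round, recomputing $Z$ after every step:
> 1. While $\|Z-\Pi Z\|_F>1/T$, take a *virtual step* with $G=-h(Z-\Pi Z)/\|Z-\Pi Z\|_F$.
> 2. Play $X=\Pi Z$ and receive $(e,y)$.
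> 3. Take a *real step* with $G=(y-X_e)E_e$.

The following lemmas hold for any sequence of at most $T$ rounds and any $u\in\mathcal U$.

**Lemma 4.** *There are at most $56T^4$ virtual steps, and every entry of every $A_c$ is at most $b$ in absolute value. Let $V$ count the real steps of class 0 whose row or column lies in the support of $u$. Then*
$$u^\top A_0u\le k\ell/\lambda+\lambda(4V+k),\tag{4.1}$$
$$u^\top A_cu\le b\big(k\sqrt m+3k^{3/2}m^{1/4}\big)\qquad(c=1,2).\tag{4.2}$$

**Lemma 5.** $\Gamma(uu^\top)-\Gamma(\hat y)\le2u^\top(A_0+A_1+A_2)u+O(1)$.

We first deduce the theorem. For $T<k$ the trivial bound $4T$ suffices, so let $T\ge k$. Note that $V\le\min\{T,2k\Delta\}$.

- The entrywise bound always gives regret $O(bk^2)$.
- Take $\Delta=T$ and $\lambda=\frac14\sqrt{k/T}$. Then $A_1=A_2=0$, and the regret is $O(b\sqrt{kT})$.
- For $T\le k^4$, take $\Delta=\lceil(k^2T)^{1/3}\rceil$ and $\lambda=\frac14\Delta^{-1/2}$. Then $m\le2(T/k)^{2/3}$, and (4.1) and (4.2) are $O(bk^{4/3}T^{1/6})$. For $T>k^4$ the first bound is already smaller.

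The learner uses the best setting. The identity $(\sqrt{kT})^{2/5}(k^{4/3}T^{1/6})^{3/5}=kT^{3/10}$ gives the exponent in Theorem 1. Each step takes polynomial time, since inverse-polynomial accuracy in $Z$ and $\Pi Z$ suffices in the estimates below.

*Proof of Lemma 4.* By the projection inequality, a virtual step satisfies
$$\langle G,f-Z\rangle\ge h/T\quad\text{for all }f\in\mathcal K.\tag{4.3}$$
For an old entry, $\pi_e(g)\le1$ and $\log(1+x)\ge x-x^2$ give
$$\sum G_e(g-Z_e)\le8\log\frac1{\pi_e^0(g)}+\frac12\sum_{\text{queries of }e}(g-Z_e)^2+\frac12\sum_{\text{virtual}}G_e^2,\tag{4.4}$$
where all sums run over the steps at which $e$ is old.

We prove the first two claims by induction on steps, together with
$$\sum\Lambda(G)\preceq\ell I+\sum\Lambda(G)^2\quad\text{for every test}.\tag{4.5}$$
Suppose they hold before a step. Then $\|\Lambda(G)\|\le1/2$ at that step. For tests (c), the bound is $1/(2\sqrt m)$ at a real step and $h/2$ at a virtual one. After the step, the number $F$ of virtual steps is at most $56T^4+1\le h^{-2}$, so $\sum_{\text{virtual}}\|G\|_F^2\le1$.

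Let $S$ and $S'$ be the young and old parts of $\sum\langle Z,G\rangle$. A real step contributes at most 4, so (4.3) with $f=0$ gives $S+S'\le4T-Fh/T$. There are at most $T/L$ old entries, so (4.4) with $g=0$ gives $S'\ge-2T$. By Lemma 2,
$$-1<S\le6T-Fh/T.$$
This yields $F\le56T^4$ and (4.5). Tests (a) then give $|(A_c)_e|/4\le\ell+(4L+1)/16$, completing the induction.

For (4.1), evaluate (4.5) for test (b) at the vector $(u,u)$. This gives $2\lambda u^\top A_0u\le2k\ell+\lambda^2(8V+2k)$.

A test (c) is affected by at most $2mL$ real steps. So $\sum\Lambda(G)^2\le L$ and $|\sum\Lambda(G)|\le b$. For $j\ne l$, the increment of $(A_1^\top A_1)_{jl}$ is $4b\sqrt m\,\Lambda(G)+(G_1^\top G_1)_{jl}$. The last term vanishes at real steps, and its absolute values total at most 1 over virtual steps.

Thus the off-diagonal entries of $A_1^\top A_1$ are at most $5b^2\sqrt m$ in absolute value, and its diagonal entries are at most $mb^2$. Hence
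$$(u^\top A_1u)^2\le k\|A_1u\|^2\le k\big(kmb^2+5k^2b^2\sqrt m\big).$$
The case of $A_2$ is symmetric. □

*Proof of Lemma 5.* Let $f=uu^\top\in\mathcal K$. Half the regret of a round is $G_e(f_e-X_e)-\frac12(f_e-X_e)^2$. Replacing $X_e$ by $Z_e$ costs $O(1/T)$. Adding the nonnegative terms (4.3), half the total regret is at most
$$\sum_{\text{all steps}}\langle G,f-Z\rangle-\frac12\sum_{\text{real steps}}(f_e-Z_e)^2+O(1).$$
The young part of the first sum is $\langle A_0+A_1+A_2,f\rangle-S$, and $S>-1$. By (4.4), the old parts of the two sums total at most $\frac12+\sum_{e\text{ old}}8\log(1/\pi_e^0(f_e))$.

If $f_e=g_e$, the term for $e$ is at most $16/T$. Otherwise it is $8\log(2T)\le L/8$. In that case $(f_e-z)^2+(g_e-z)^2\ge1/2$ for every $z$. By the choice of $g_e$, the first $L$ queries of $e$ have $\frac12\sum(f_e-Z_e)^2\ge L/8$, which cancels the term. □

This proves Theorem 3. □

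## 5 Part II: The optimal exponent for well-specified labels

With well-specified labels we can also use the Gram matrix of the rows. Missed signal makes its off-diagonal part large, unless the other columns cancel the effect. Mean-zero noise cannot do so in expectation. The learner's own predictions could, so we restrict them to $\{-1,0,1\}$ and count how many are wrong.

**Theorem 6** (Well-specified labels; restated). *An efficient budgeted learner has expected regret $O(kT^{1/4}\log^{5/2}(dT))$ against every well-specified adversary.*

*Proof.* Let $f_t=u_{i_t}u_{j_t}$ be the conditional mean of $y_t$. When $f_t\ne0$, necessarily $y_t=f_t$.

**Lemma 7.** *One can efficiently compute $p_t\in\{-1,0,1\}$ from the past and $e_t$ so that the number $\mathcal E$ of rounds with $p_t\ne f_t$ has expectation $O(kT^{1/4}\log^{5/2}(dT))$.*

Assume the lemma for now. Maintain a set $J\subseteq[d]$. An index joins $J$ once it has been the row or column of at least $T^{1/4}$ rounds with $p_t\ne0$. For an index outside the support of $u$, all those rounds are errors. Hence $|J|\le k+2\mathcal ET^{-1/4}$.

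Run Algorithm 1, with $\Delta=T$ and $\lambda=\frac14T^{-1/4}$, on the rounds that fall in the current $J\times J$. Play its matrix, zeroed outside $J\times J$. This matrix lies in $\mathcal K$.

Outside $J\times J$, our excess loss over $f$ is the number of rounds with $f_t\ne0$. Each such round is an error or advances the counter of a support index not yet in $J$. So there are at most $\mathcal E+k\lceil T^{1/4}\rceil$ of them.

Inside $J\times J$, we have $V\le\min\{T,2kL|J|\}\le\sqrt{2TkL|J|}$. By Lemma 5 and (4.1), the excess loss is $O\big(T^{1/4}(k\ell+\sqrt{kL|J|})\big)$.

Finally, (2.1) shows that the best comparator beats $f$ by at most $2\log|\mathcal U|\le2k\log(2d)$ in expectation. Taking expectations and using Jensen's inequality gives the theorem.

*Proof of Lemma 7.* After an entry has been queried $L'=\lceil\log_2(2d^2T)\rceil$ times, predict $1$ or $-1$ if its first $L'$ labels all had that value, and predict 0 otherwise. A mean-zero label takes a given value $\pm1$ with probability at most $1/2$. So these predictions are all correct with probability at least $1-1/T$.

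We sort the remaining rounds into groups. Let $\rho$ and $\rho'$ count the queries so far to the current row and column, including the present one. The group is determined by the number of earlier queries to the entry, by whether $\rho\ge\rho'$, and by the power of two $\Delta$ with $\Delta/2<\max(\rho,\rho')\le\Delta$. There are $O(\log^2(dT))$ groups, and membership is decided before the label.

Fix a group, transposing if necessary so that $\rho\ge\rho'$. It queries each entry at most once and each row at most $\Delta$ times. It involves at most $2T/\Delta$ rows, so it queries each column at most $m=\min\{\Delta,\lfloor2T/\Delta\rfloor\}$ times. It suffices to make $O(kT^{1/4}\sqrt{\log(dT)})$ expected errors on this group.

*The predictor.* Use the updates $G=r_tE_{e_t}$, where $r_t=y_t-p_t$. For $\nu\le m$, let $B_\nu$ hold the residuals from the first $\nu$ queries of each column. Let $O_\nu$ be $B_\nu B_\nu^\top$ with its diagonal deleted.

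Put $\mu=1/(8\sqrt{m\Delta})$, and let $w_j$ be the current column $j$ of $B_m$. Test $\nu$ has
$$\Lambda(E_{ij})=\mu(\mathbf e_iw_j^\top+w_j\mathbf e_i^\top)$$
if column $j$ has had fewer than $\nu$ queries, and $\Lambda(E_{ij})=0$ otherwise. At a query of $(i,j)$ we have $(w_j)_i=0$. Therefore $\sum\Lambda(G)=\mu O_\nu$ and $\|\Lambda(G)\|\le4\mu\sqrt m\le1/2$.

Let $z_t$ be the proposal at $e_t$. Predict $p_t=\operatorname{sign}z_t$ if $|z_t|>1$, and $p_t=0$ otherwise.

Let $\bar z_t$ be $z_t$ clipped to $[-1,1]$. Then $r_tz_t\le r_t\bar z_t\le1$, so Lemma 2 gives $-1<S\le\sum r_t\bar z_t\le T$. Let $M$ count the errors with $f_t\ne0$, and $M'$ those with $f_t=0$. The conditional mean of $r_t\bar z_t$ is at most 1 at an error of the first kind, $-1$ at one of the second kind, and 0 otherwise. Thus
$$\mathbb EM'\le1+\mathbb EM.\tag{5.1}$$

*An upper bound on $O_\nu$.* At the end of the game, let $\Theta=\max_\nu\lambda_{\max}(O_\nu)\ge0$. A nonzero increment has square $\mu^2r_t^2(\|w_j\|^2\mathbf e_i\mathbf e_i^\top+w_jw_j^\top)$. The terms $\|w_j\|^2\mathbf e_i\mathbf e_i^\top$ sum to at most $4m\Delta I$. The terms $w_jw_j^\top$ sum to at most $\sum_{\nu<m}B_\nu B_\nu^\top\preceq m(4\Delta+\Theta)I$. By Lemma 2,
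$$\mu\Theta\le\log(md(1+T))+4\mu^2(8m\Delta+m\Theta).$$
Since $4\mu m\le1/2$ and $m\Delta\le2T$, we get $\Theta=O(\sqrt T\log(dT))$.

*A lower bound on $O_m$.* Write $B=B_m$ and $u^\top O_mu=\sum_jQ_j$, where $Q_j=(\sum_iu_iB_{ij})^2-\sum_iu_i^2B_{ij}^2$. Let $M_j$ and $M_j'$ count the two kinds of error in column $j$.

If $u_j\ne0$, the numbers $u_ju_iB_{ij}$ lie in $\{0,1,2\}$, and exactly $M_j$ of them are nonzero. So $Q_j\ge M_j(M_j-1)$, and these columns contribute at least $M^2/k-M$.

If $u_j=0$, let $\xi_j=\sum u_{i_t}y_t$, summing over the queries of column $j$. Then
$$Q_j\ge\Big(\xi_j^2-\sum u_{i_t}^2y_t^2\Big)-(2|\xi_j|+3)M_j'.$$
The bracket has mean zero. By Azuma's inequality, all $|\xi_j|$ are at most $\zeta=\sqrt{2m\log(2dT^2)}$, except with probability $T^{-2}$. On the exceptional event, $\sum_j2|\xi_j|M'_j\le2T^2$.

Combining these bounds with $u^\top O_mu\le k\Theta$ and (5.1),
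$$(\mathbb EM)^2/k\le O\big(k\sqrt T\log(dT)\big)+(2\zeta+4)(1+\mathbb EM).$$
As $m\le\sqrt{2T}$, it follows that $\mathbb EM=O(kT^{1/4}\sqrt{\log(dT)})$. By (5.1), the same holds for $\mathbb EM'$. □

This proves Theorem 6. □

## 6 Part III: Impossibility of fast rates at every horizon

We give the learner many disjoint planted clique instances. A learner with small regret must gain almost as much as the clique on a typical one. On an unplanted graph this is impossible, whatever matrices it plays.

**Theorem 8** (Hardness at every horizon; restated). *With the parameters of Theorem 1(3), Assumption 1 rules out an efficient learner with expected regret at most $d^{-\epsilon}\min\{k^{2/3}T^{1/3},k^2,d\}$ against well-specified adversaries.*

*Proof.* Suppose such a learner exists. Let $w=\min\{(T/k)^{1/3},k,d/k\}$, so that its regret is at most $d^{-\epsilon}kw$. Note that $w$ is within a constant factor of a fixed positive power of $d$.

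Given a graph size $m$, take the least $d$ with $w^2\ge2m$. Then $w^2=O(m)$ and $d=\mathrm{poly}(m)$. Fix $0<\gamma<\min\{\epsilon,1\}/4$, and put
$$\kappa=\lceil m^{1/2-\gamma}\rceil,\qquad K=\tbinom\kappa2,\qquad B=\lfloor k/w\rfloor.$$
For large $m$ we have $Bm\le d/2$, $B\binom m2\le T$ and $B\kappa\le k$. Also $BK=\Omega(kw^{1-4\gamma})$, so the regret bound is $o(BK)$.

Place independent samples of $\mathcal G(m,1/2,\kappa)$ on $B$ disjoint blocks of indices. Query each pair within each block once, with label $1$ for an edge and $-1$ otherwise. Let $u$ indicate the union of the cliques, padded to size $k$ with unused indices. Fill the remaining rounds with label 0 at an entry where $uu^\top$ vanishes. No learner gains in those rounds.

Given the cliques, this adversary is well-specified, and $\Gamma(uu^\top)=BK$. Hence the learner's gain $\Gamma_*$ on a uniformly random block satisfies $\mathbb E[K-\Gamma_*]\le o(K)$.

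The clique edges contribute at most $K$ to $\Gamma_*$. By (2.1), the positive part of the remaining contribution has mean at most 2. So $\mathbb E(K-\Gamma_*)_+=o(K)$, and $\Gamma_*\ge K/2$ with probability $1-o(1)$.

Now put an input graph in a random block and sample the other blocks ourselves. Answer "planted" if $\Gamma_*\ge K/2$. A planted input is recognized with probability $1-o(1)$. For an input from $\mathcal G(m,1/2)$, (2.1) bounds the error by $e^{-K/4}$. This contradicts Assumption 1. □

## 7 Part IV: Hardness beyond the exponent 1/4

By Part II, a stronger lower bound needs misspecified labels. It must also defeat both statistics used above.

To defeat the row Gram matrix, we give ordinary columns slightly *less* variance along the planted direction. To defeat inner products between columns, we query planted columns mostly in rows where the comparator is zero. This requires a query graph with a hidden sparse rectangle, which we build from a random intersection graph.

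Let $\varepsilon=10^{-3}$. There are $n_1=n^{122}$ rows $i$, $n_2=n^{126}$ columns $j$, and $N=n^{24}$ features $a$. Put
$$q_1=n^{-13-\varepsilon},\quad q_2=n^{-14-\varepsilon},\quad p=n^{-\varepsilon},\quad\eta=n^{-5/2},\quad\delta_1=n^{-55},\quad\delta_2=n^{-59}.$$
Thus $n_1\delta_1=n_2\delta_2=n^{67}$ and $Nq_1q_2p=n^{-3-3\varepsilon}$.

**The null distribution $Q_n$.** Independently draw $x_{ia}\sim\mathrm{Ber}(q_1)$, $z_{ja}\sim\mathrm{Ber}(q_2)$, and $\sigma_{iaj}\in\{0,\pm1\}$, with each sign having probability $p/2$. A triple $(i,a,j)$ is *active* if $x_{ia}z_{ja}\sigma_{iaj}\ne0$.

**The planted distribution $P_n$.** Densities are relative to $Q_n$. Write $\mathsf e_m$ for the elementary symmetric polynomial of degree $m$, and $[\cdot]$ for clipping to $[1/2,2]$. Draw $\theta\in\{\pm1\}^N$ uniformly.

Given $\theta$, the rows are independent. For row $i$, put
$$U_a=\theta_a\frac{x_{ia}-q_1}{1-q_1},\qquad R=\sum_{m\in\{0,2,\dots,10\}}\mathsf e_m(U).$$

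- With probability $\delta_1$ the row is *special*. It draws uniform signs $\tau,s$ and has density $\prod_a(1+\tau U_a)$, so that $x_{ia}\sim\mathrm{Ber}(q_1(1+\tau\theta_a))$. Set $u_i=s\mathbf 1\{\tau=1\}$.
- Otherwise it is *ordinary*, with density proportional to $[1-\delta_1R]$, and $u_i=0$.

Given $\theta$ and the rows, the columns are independent. Column $j$ consists of all the $z_{ja}$ and $\sigma_{iaj}$. Put
$$V_a=(1-\eta)\theta_a\frac{z_{ja}-q_2}{1-q_2},\qquad W_a=\eta z_{ja}\sum_iu_ix_{ia}\sigma_{iaj},\qquad C=1+\mathsf e_2(V)+\mathsf e_2(W).$$

- With probability $\delta_2$ the column is special. It draws uniform signs $\tau,s$, sets $v_j=s\mathbf 1\{\tau=1\}$, and has density
$$\prod_a\Big(1-\tau V_a+\eta z_{ja}\Big(\prod_i(1+su_ix_{ia}\sigma_{iaj})-1\Big)\Big).\tag{7.1}$$
- Otherwise it is ordinary, with density proportional to $[1-\delta_2C]$, and $v_j=0$.

Density (7.1) describes the following experiment. Independently, each feature is *live* with probability $\eta q_2$, *dead* with probability $(1-\eta)q_2(1-\tau\theta_a)$, and absent otherwise. Live and dead features have $z_{ja}=1$. At a live feature, a nonzero $\sigma_{iaj}$ equals $su_i$ whenever $u_ix_{ia}\ne0$. Everything else follows the null law.

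In both distributions only $(x,z,\sigma)$ is observed.

**Theorem 9** (Hardness beyond 1/4; restated).

1. *An efficient learner with expected regret $O(kT^{0.251})$ at $k=2n^{67}$, $d=3n^{126}$, $T=n^{245}$ distinguishes $P_n$ from $Q_n$.*
2. *Uniformly over polynomials $g$ of degree at most $D=n^{\varepsilon/4}$,*
$$|\mathbb E_{P_n}g-\mathbb E_{Q_n}g|\le o(1)\sqrt{\operatorname{Var}_{Q_n}g}.$$

*Proof.* For each active triple, in lexicographic order, query entry $(i,n_1+j)$ with label $\sigma_{iaj}$. Pad the comparator $(u,v)$ and the rounds as in Part III.

For the second statement, use the orthonormal product basis of $L^2(Q_n)$. Its nonconstant factors are the standardized $x_{ia}$, the standardized $z_{ja}$, $\sigma_{iaj}/\sqrt p$, and the standardized $\sigma_{iaj}^2$. Let $\mathcal B$ be the set of nonconstant basis functions involving at most $D$ variables. It has $n^{O(D)}$ members, each bounded by $n^{O(D)}$.

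Define the *ideal law* by replacing the ordinary parts of the row and column laws, of masses $1-\delta_1$ and $1-\delta_2$, by the signed densities $1-\delta_1R$ and $1-\delta_2C$. The masses are unchanged, since $R$ and $C$ have null mean 1. Let $c_\chi$ be the integral of $\chi$ under the ideal law.

**Lemma 10.** *Under $P_n$, with probability $1-o(1)$, there are at most $T$ active triples, and $(u,v)$ has at most $k$ nonzero entries and gain $\Omega(n^{128.5-3\varepsilon})$.*

**Lemma 11.** *For $\chi\in\mathcal B$, $|\mathbb E_{P_n}\chi-c_\chi|\le n^{O(D)}\exp(-\Omega(n^{\varepsilon/2}))$.*

**Lemma 12.** $\sum_{\chi\in\mathcal B}c_\chi^2=o(1)$.

The last two lemmas give $\sum_{\mathcal B}(\mathbb E_{P_n}\chi)^2=o(1)$. The second statement follows by Cauchy–Schwarz.

For the first statement, answer "null" if more than $T$ triples are active. Otherwise, run $T^2$ independent copies of the learner, and answer "planted" if their average gain $\bar\Gamma$ is at least $n$.

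Under $Q_n$ the labels are independent uniform signs given the active triples. By (2.1) and convexity, the error probability is at most $e^{-n/2}$.

Under $P_n$, fix an instance as in Lemma 10. The comparator gains $\Omega(n^{128.497})$, while $kT^{0.251}=2n^{128.495}$. So $\bar\Gamma$ has mean $\Omega(n^{128.497})$. Its variance is $O(1)$, and Chebyshev's inequality finishes the argument.

*Proof of Lemma 10.* Ordinary densities are at most 4. So the expected number of active triples is at most $16n_1n_2Nq_1q_2p=o(T)$. Each of $u$ and $v$ has $(1/2+o(1))n^{67}$ nonzero entries with high probability.

Consider an active triple with $u_iv_j\ne0$. Its row has $\tau=1$, which forces $\theta_a=1$. Its column has $\tau=1$, so the feature cannot be dead. Hence the label is $u_iv_j$, and the comparator's gain is the number of such triples.

By Chernoff and union bounds, at least $N/3$ features have $\theta_a=1$. Each of them meets $\Omega(n^{67}q_1)$ rows with $u_i\ne0$ and $\Omega(n^{67}\eta q_2)$ columns with $v_j\ne0$. The resulting triples are independently active with probability $p$. So the gain is $\Omega(n^{134}\eta Nq_1q_2p)=\Omega(n^{128.5-3\varepsilon})$ with high probability. □

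*Proof of Lemma 11.* Call a probability *negligible* if it is $\exp(-\Omega(n^{\varepsilon/2}))$. For fixed $m$, Newton's identities give
$$|\mathsf e_m(U)|=O\Big(\big((\textstyle\sum_aU_a)^2+\sum_aU_a^2\big)^{m/2}\Big).$$
Fix $\theta$. Under the null law, Bernstein's inequality bounds both $(\sum U_a)^2$ and $\sum U_a^2$ by $O(n^{\varepsilon/2}Nq_1)=O(n^{11-\varepsilon/2})$, except with negligible probability. When these bounds hold, $\delta_1|R|=O(n^{-5\varepsilon/2})$.

Call the rows *good* if $\sum_i|u_i|x_{ia}\le2n^{67}q_1$ for every $a$. Under $P_n$ this fails with negligible probability. Fix good rows and draw a null column. Except with negligible probability, $\sum_az_{ja}\le2Nq_2$. Bernstein's inequality, applied given $z$, then gives with the same exception
$$W_a^2=O\big(z_{ja}\,\eta^2n^{67+\varepsilon/2}q_1p\big)\ \text{ for all }a,\qquad\Big(\sum_aW_a\Big)^2=O\big(\eta^2n^{67+\varepsilon/2}Nq_1q_2p\big).$$
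So $|\mathsf e_2(W)|=O(n^{59-5\varepsilon/2})$. As for the rows, $|\mathsf e_2(V)|=O(n^{10})$. Hence $\delta_2|C|=O(n^{-5\varepsilon/2})$.

Clipping therefore occurs with negligible null probability, and $|R|,|C|\le n^{O(1)}$ always. It follows that each row law is negligibly close to its ideal version in total variation. So is each column law, given good rows.

Now condition on good rows and replace the laws of the at most $D$ columns appearing in $\chi$ by their ideal versions. By expansion (7.2) below, the resulting integral depends only on $\theta$ and on the at most $D$ rows named in $\chi$. It is bounded by $n^{O(D)}$ whether or not the rows are good. So we may drop the conditioning and replace those row laws too. Each of these changes costs $n^{O(D)}$ times a negligible quantity. □

*Proof of Lemma 12.* The ideal column density is multilinear in $\sigma$. So $c_\chi=0$ if $\chi$ has a standardized $\sigma^2$ factor, and we may assume it has none.

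Call $(i,a,j)$ a *label* of $\chi$ if $\sigma_{iaj}$ appears in it. Call $(i,a)$ a *row incidence* if $x_{ia}$ appears or some $(i,a,j)$ is a label. Define column incidences likewise. The *load* of an incidence is the number of labels containing it.

Suppose $\chi$ involves $r$ rows, $c$ columns and $f$ features. Let it have $H$ labels, $I_1$ row incidences and $I_2$ column incidences, with $J$ of the column incidences loaded.

*Integrating a column.* Expand (7.1). At each feature, a term has the factor 1, the factor $-\tau V_a$, or a nonempty set of labels. Averaging over $\tau$ and $s$ keeps the terms with evenly many $V$ factors and evenly many labels. The ordinary part then subtracts the terms of $C$. These are exactly the surviving terms that use fewer than four features and have at most one label per feature.

Only one term can correlate with the column's factor of $\chi$: the term with the same labels and with $V_a$ at the unloaded incidences. So the integral over a column appearing in $\chi$ is zero or has the form
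$$\delta_2\prod_{\text{unloaded }a}\theta_a\omega_a\prod_{\text{loaded }a}\eta\,\omega_a\prod_{\text{labels}}\sqrt p\,u_ix_{ia},\tag{7.2}$$
where the $\omega_a$ are constants with $|\omega_a|\le2\sqrt{q_2}$. It is nonzero only if

(i) the column has at least four incidences, or an incidence of load at least 2.

*Integrating a row.* A row without labels is integrated against $1+\delta_1\sum_{m\ge12,\ m\text{ even}}\mathsf e_m(U)$. A row with labels carries a power of $u_i$. So only its special part with $\tau=1$ contributes, and the power must be even.

In either case the integral is $\delta_1$ or $\delta_1/2$, times a factor of size at most $2\sqrt{q_1}$ per incidence. At an unloaded incidence this factor is a constant times $\theta_a$. At a loaded one it depends only on $\theta_a$. The integral is nonzero only if

(ii) the row has at least twelve incidences, or at least two labels.

*Averaging over $\theta$.* If a feature has only one incidence, that incidence is unloaded and the integral is odd in $\theta_a$. So $c_\chi\ne0$ also requires that

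(iii) every feature of $\chi$ has at least two incidences.

Altogether,
$$c_\chi^2\le\delta_1^{2r}\delta_2^{2c}(4q_1)^{I_1}(4q_2)^{I_2}\eta^{2J}p^H.$$
A *shape* is a basis function up to renaming rows, columns and features. It has at most $n_1^rn_2^cN^f$ members. With $m=I_1+I_2+H\le3D$, a shape therefore contributes at most
$$n^{12r+8c+24f-13I_1-14I_2-5J}\,(4n^{-\varepsilon})^m.\tag{7.3}$$

We claim that (i)–(iii) make the first exponent nonpositive. Give 13 units to each row incidence, 14 to each column incidence, and 5 more to each loaded column incidence. Each incidence splits its units between its row or column and its feature:

| Load | 0 | 1 | at least 2 |
|---|---|---|---|
| Row incidence: to row, to feature | 1, 12 | 6, 7 | 12, 1 |
| Column incidence: to column, to feature | 2, 12 | 2, 17 | 8, 11 |

By (ii) every row receives at least 12, and by (i) every column receives at least 8. Every feature receives at least 24, as we check according to its number of loaded column incidences:

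- With none, (iii) gives at least $12+12$.
- With one, all its loaded row incidences have load 1. It receives at least $17+7$ or $11+7+7$.
- With two, either it receives at least $17+11$, or both have load at least 2. In the latter case it has at least two row incidences and receives at least $11+11+1+1$.
- With three or more, it receives at least 33.

This proves the claim.

A shape is described by listing its $m$ incidences and labels. Each item has at most three indices in $[m]$ and one of five kinds: a label, or a row or column incidence with or without its own variable. So there are at most $(5m^3)^m$ shapes with $m$ items. By (7.3),
$$\sum_{\chi\in\mathcal B}c_\chi^2\le\sum_{1\le m\le3D}(20m^3n^{-\varepsilon})^m=o(1).\qquad\square$$

This proves Theorem 9. □

## 8 Conclusion

Under the planted clique conjecture, the efficient regret exponent for well-specified online sparse PCA is exactly $1/4$, with or without an $\ell_1$ budget. For arbitrary labels it is at most $3/10$, and at least $0.251$ under Assumption 2.

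We have not closed this last gap, nor based the stronger lower bound on planted clique. Extending the certificates of Diakonikolas et al. (2024) to adaptively queried matrices might lower the exponent $3/10$.

## References

A. Assos, A. Brahmbhatt and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

P. Awasthi, M. Charikar, K. Lai and A. Risteski. Label optimal regret bounds for online local learning. *COLT*, 2015.

Q. Berthet and P. Rigollet. Computational lower bounds for sparse PCA. arXiv:1304.0828, 2013.

M. Brennan and G. Bresler. Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. *COLT*, 2019.

R.-D. Buhai, J. Ding and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. *COLT*, 2024.

R.-D. Buhai, J.-T. Hsieh, A. Jain and P. Kothari. The quasi-polynomial low-degree conjecture is false. 2025.

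N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

I. Diakonikolas, S. Hopkins, A. Pensia and S. Tiegel. SoS certificates for sparse singular values and their applications. arXiv:2412.21203, 2024.

I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

L. Florescu and W. Perkins. Spectral thresholds in the bipartite stochastic block model. *COLT*, 2016.

D. Foster, A. Rakhlin and K. Sridharan. Online learning: sufficient statistics and the Burkholder method. *COLT*, 2018.

E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

E. Hazan and A. Risteski. Computational hardness of fast rates for online sparse PCA: improperness does not help. Manuscript, 2018.

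S. Hopkins. *Statistical inference and the sum of squares method*. PhD thesis, Cornell University, 2018.

H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.

C. Mao and A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.

S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318, 2026.

V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
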